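# The Minimax Rate of Transfer in Meta-Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-safe reinforcement learning (Meta-SRL) uses earlier constrained tasks to solve later ones more accurately. Existing guarantees in terms of task-similarity either assume that optimal policies are revealed or contain an inexactness term that persists as tasks accumulate. We determine what can be achieved from trajectories alone. Suppose that $T$ constrained Markov decision processes share an optimal policy, have $p\ge1$ constraints, and are each observed for $M$ episodes. Beyond a polynomial burn-in, the minimax task-averaged optimality gap plus constraint violation is of order

$$\frac{\log^2(4p)}{\sqrt M\,\min\{\log T,\,M\}^{3/2}} .$$

Without constraints, the rate is $\tilde{\mathcal O}(1/\sqrt{MT})$. A single constraint therefore reduces the benefit of additional tasks from polynomial to logarithmic. The upper bound allows arbitrary changes in dynamics and needs no growth condition. Its constant is independent of the numbers of states and actions.

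## 1 Introduction

Meta-reinforcement learning seeks to pool experience across related tasks. When the tasks are constrained Markov decision processes (CMDPs) (Altman, 1999), the policy returned for each task must also respect that task's safety constraints. Khattar et al. (2023) introduced the CMDP-within-online framework for this problem, together with a task-similarity $D^*$ that measures the spread of the optimal policies. If these policies are revealed after each task and $D^*=0$, their bound decays like $\sqrt{\log T/T}$ in the number of tasks.

In practice, optimal policies must be estimated. Their guarantee then contains an average inexactness $\mathcal E_T/T$, which is controlled through a non-explicit growth function and does not decrease with $T$. This leaves open whether a better meta-learner could recover the benefit of many tasks.

The main difficulty is that safety has to hold task by task. Reward estimates can be averaged over tasks to remove noise. Averaging costs, however, lets slack in one task conceal a violation in another. We quantify the price of this difference. Our contributions are:

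1. **A logarithmic limit on transfer.** With one state, three actions, one constraint and $D^*=0$, every meta-learner has error $\Omega(M^{-1/2}\min\{\log T,M\}^{-3/2})$ (Theorem 3.2). With logarithmically many constraints, this also holds for well-conditioned tasks (Theorem 3.3).

2. **An algorithm attaining the limit.** We match the lower bound for general tabular CMDPs, including its dependence on the number of constraints (Theorems 3.1 and 3.4). The algorithm does not need to identify any task's optimal policy or visitation distribution.

3. **Dependence on task-similarity.** For fixed $p$ and $(M\min\{\log T,M\})^{-1/2}\le D\le M^{-1/2}$, the minimax error over sequences with $D^*\le D$ is of order $D$ (Corollary 1).

The main technical device is a Lagrange multiplier that is a nonnegative, band-limited function of the unknown constraint value. It can be estimated almost without bias on every task, even though it varies on a scale below the noise level. Related work, including the statistical methods we build on, is discussed in Appendix A.

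## 2 CMDP-within-online framework with trajectory feedback

### 2.1 The within-task CMDP

**Model.** Each task $t\in[T]$ has $S$ states, $A$ actions, horizon $H$ and a fixed initial state. At each step, the learner observes the next state, a reward and $p$ costs. Their joint law is unknown and depends on the task, step, state and action. Rewards and costs lie in $[0,1]$, and each of their totals over an episode is at most one.

**Value function.** Let $J_{t,0}(\pi)$ be the expected total reward and $J_{t,i}(\pi)$ the expected total of cost $i$. We allow mixtures, which draw a Markov policy at the start of each episode. Values are linear under mixing, and allowing mixtures does not change the optimal value (Altman, 1999).

**CMDP.** Given known thresholds $d_{t,i}\in[0,1]$, an optimal Markov policy $\pi_t^*$ maximizes $J_{t,0}$ subject to $J_{t,i}\le d_{t,i}$ for $i\in[p]$. Write

$$x_{t,0}=J_{t,0},\qquad x_{t,i}=J_{t,i}-d_{t,i}\quad(i\in[p]),$$

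$$\Delta_t(\pi)=J_{t,0}(\pi_t^*)-J_{t,0}(\pi),\qquad v_t(\pi)=\max_{i\in[p]}\,[x_{t,i}(\pi)]_+ .$$

**Assumption 1.** There is a known $\xi\in(0,1/4]$ such that each task has a policy with $x_{t,i}\le-\xi$ for all $i\in[p]$. This policy is unknown and may depend on the task.

### 2.2 Meta-SRL problem setup

The task sequence is arbitrary and fixed in advance. The learner plays at most $M$ episodes in task $t$ and returns a policy $\hat\pi_t$. It may randomize and retain all earlier data.

**Definition 1.** The **task-averaged optimality gap (TAOG)** and **task-averaged constraint violation (TACV)** are

$$\bar R_0=\frac1T\sum_{t=1}^T\mathbb E\big[[\Delta_t(\hat\pi_t)]_+\big],\qquad \bar R_c=\frac1T\sum_{t=1}^T\mathbb E\big[v_t(\hat\pi_t)\big].$$

Besides using a finite horizon, we depart from Khattar et al. (2023) in two ways. First, $M$ counts episodes rather than policy updates. Second, we take positive parts before averaging, so a safe task cannot cancel an unsafe one. Their definition is signed, although their analysis bounds each task separately. Our upper bounds imply bounds on signed averages, while our lower bounds concern Definition 1.

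### 2.3 Task-similarity

Let $\nu_{t,h}^*$ be the state distribution of $\pi_t^*$ at step $h$. Following Khattar et al. (2023), define

$$D_t^2(\phi)=\sum_{h=1}^H\mathbb E_{s\sim\nu^*_{t,h}}\big[D_{KL}(\pi^*_{t,h}(\cdot|s)\,\|\,\phi_h(\cdot|s))\big],\qquad D^{*2}=\min_\phi\frac1T\sum_{t=1}^TD_t^2(\phi).$$

If optimal policies are not unique, we use the most favorable selection, which only strengthens the upper bounds. Our hard instances have unique optimal policies.

Let $\mathfrak R(D)$ be the infimum over learners of the supremum of $\bar R_0+\bar R_c$ over sequences satisfying Assumption 1 and $D^*\le D$. Throughout, $c$ and $C$ denote positive absolute constants, and

$$n=\min\{\log T,M\},\qquad \ell=\log(4p),\qquad \iota=C\,SAH\log\big(2SAH(p+1)MT\big).$$

The unconstrained case serves as a benchmark.

**Lemma 1.** If $p=0$ and $M\ge4$, then $\mathfrak R(0)\le CA^H\iota/\sqrt{MT}$.

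For a fixed model size, unconstrained tasks with a common optimal policy are thus about as informative as one task observed for $MT$ episodes.

## 3 Provable guarantees and limits for Meta-SRL

### 3.1 The minimax rate

For a sufficiently large absolute constant $C_0$, our upper bounds use the burn-in condition

$$M\ge(2SAH)^{C_0},\qquad n\ge C_0\log(2SAHp\log M).\tag{1}$$

**Theorem 3.1 (Minimax rate).** Suppose that $p\ge1$, $A\ge3$ and (1) holds. For every $0\le D\le e^{-n/20}/\sqrt M$,

$$c\,\frac{\ell^2}{\sqrt M\,n^{3/2}}\ \le\ \mathfrak R(D)\ \le\ \frac C\xi\,\frac{\ell^2}{\sqrt M\,n^{3/2}} .$$

**Remark 1.** For fixed $p$ and $\xi$, the theorem has three consequences.

- Polynomially many tasks remove all dependence of the error on $S$, $A$ and $H$.
- Improving on $M^{-1/2}$ by a large factor $K$ requires $\exp(\Omega(K^{2/3}))$ tasks. Without constraints, $\tilde{\mathcal O}(K^2)$ tasks suffice for a fixed model size.
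- The error stops decreasing at $\Theta(M^{-2})$, however many tasks are available.

### 3.2 Lower bounds

**Theorem 3.2.** Let $S=H=1$, $A=3$, $p\ge1$ and $n\ge\ell$. For every learner, there is a sequence of tasks satisfying Assumption 1, all with the same unique optimal policy, on which

$$\bar R_0+\bar R_c\ge \frac{c\,\ell^2}{\sqrt M\,n^{3/2}}.$$

The construction has two actions with nearly equal rewards. One is safe in every task, and the other is slightly unsafe in a constant fraction of tasks. The distributions of their mean costs across tasks agree in about $n$ moments, which prevents the learner from telling them apart.

With more constraints, nearly equal rewards are not needed.

**Theorem 3.3 (Well-conditioned tasks).** Let $S=H=1$, $A=2$, $T\ge3$ and $p=\lceil6\log(100T)\rceil$. For every learner, there is a sequence satisfying Assumption 1, with a common optimal policy $\pi^*$, such that

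$$\|\pi-\pi^*\|_\infty\le3\big([\Delta_t(\pi)]_++v_t(\pi)\big)\quad\text{for all }t,\pi,$$

and $\bar R_0+\bar R_c\ge c/(\sqrt M\,n^{3/2})$.

Hence even linear growth around the optimum, with an absolute constant, does not restore polynomial decay in $T$.

### 3.3 Meta-learning with band-limited multipliers

It suffices to treat $T\le e^M$, since longer sequences can be split into blocks (Appendix D). Set

$$\Lambda=2/\xi,\qquad \zeta=(MT)^{-2},\qquad \varepsilon=T^{1/20}/\sqrt M,\qquad b=M^{-1/2}n^{-3/2}.$$

Let $\Pi$ contain all Markov policies whose probabilities are multiples of $1/\lceil AH/\zeta\rceil$. Then $\log|\Pi|\le\iota$. Every Markov policy has a rounding in $\Pi$ that changes each value in every task by at most $\zeta$.

**Off-policy evaluation.** The first ingredient estimates all values coarsely but with small bias.

**Lemma 2.** Under (1), at most $M/4$ episodes suffice to compute estimates $X_i(\pi)$, for all $\pi\in\Pi$ and $0\le i\le p$, whose errors $E_i(\pi)=X_i(\pi)-x_{t,i}(\pi)$ satisfy

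$$\Pr\Big[\max_{i,\pi}|E_i(\pi)|>\varepsilon\Big]\le\zeta,\qquad |\mathbb E E_i(\pi)|+\mathbb E\big[|E_i(\pi)|\mathbf 1\{|E_i(\pi)|>\varepsilon\}\big]\le b .$$

**Multipliers.** The second ingredient detects violations at a much finer scale $\sigma$. Choose parameters

$$3\ell\le m\le n/20,\qquad 0<\omega\le\sqrt{Mn}/20,\qquad\text{and set}\quad \sigma=\frac{2\ell^2}{\omega m}.\tag{2}$$

Note that $\zeta\le b\le\sigma$.

**Lemma 3.** There is a function $\lambda:\mathbb R\to[0,Ce^m]$ such that

$$\lambda(u)\ge1\quad(\sigma\le u\le22\varepsilon),\qquad |u|\lambda(u)\le10\sigma/p\quad(u\le0).$$

Moreover, from at most $M/2$ i.i.d. observations in $[-1,1]$ with mean $x$, one can compute a real number $\hat\lambda$ with

$$|\hat\lambda|\le CnT^{0.14},\qquad |\mathbb E\hat\lambda-\lambda(x-4\sigma)|\le\beta:=CnT^{-0.15}.$$

Each estimate is very noisy, but its magnitude is well below $\sqrt T$. The noise can therefore be averaged out across tasks.

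---

**Algorithm 1: Meta-SRL with band-limited multipliers**

Set $W_1(\pi)=1/|\Pi|$, $B=C\Lambda pnT^{0.19}/\sqrt M$ with $C$ sufficiently large, and $\eta=B^{-1}\sqrt{\iota/T}$. Estimates are extended linearly to mixtures. For each task $t$:

1. Obtain estimates $\bar x_i$ from Lemma 2. Call $\pi\in\Pi$ *active* if its score $\bar x_0(\pi)-\Lambda\max_{i\in[p]}[\bar x_i(\pi)]_+$ is within $5\Lambda\varepsilon$ of the largest score.

2. Let the returned policy $\hat\pi_t$ be the mixture of active policies with weights proportional to $W_t$.

3. Apply Lemma 2 again with fresh episodes. Project each new estimate onto $[\bar x_i(\pi)-2\varepsilon,\ \bar x_i(\pi)+2\varepsilon]$ to obtain $\hat x_i(\pi)$. For $i\in[p]$, set $\tilde x_i(\pi)=0$ if $\bar x_i(\pi)<-2\varepsilon$, and $\tilde x_i(\pi)=\hat x_i(\pi)$ otherwise.

4. Let $I_t=\{i\in[p]:\bar x_i(\hat\pi_t)\ge-\varepsilon\}$. Play $\hat\pi_t$ for $\lfloor M/2\rfloor$ fresh episodes. For $i\in I_t$, obtain $\hat\lambda_i$ by applying Lemma 3 to the episode totals of cost $i$ minus $d_{t,i}$.

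5. Set $G_t(\pi)=0$ for inactive $\pi$. For active $\pi$, set
$$G_t(\pi)=\hat x_0(\pi)-\hat x_0(\hat\pi_t)+\Lambda\sum_{i\in I_t}\hat\lambda_i\big(\hat x_i(\hat\pi_t)-\tilde x_i(\pi)\big),$$
clipped to $[-B,B]$. Update $W_{t+1}(\pi)=W_t(\pi)(1+\eta G_t(\pi))$.

---

**Theorem 3.4.** Suppose that $T\le e^M$ and that Assumption 1, (1) and (2) hold. For every Markov policy $\phi$, Algorithm 1 satisfies

$$\bar R_0+\bar R_c\le\frac C\xi\left(\sigma+\frac{pe^m}{\sigma}\cdot\frac1T\sum_{t=1}^TD_t^2(\phi)\right).$$

### 3.4 Tasks with different optimal policies

A large $m$ detects smaller violations but is more sensitive to differences between optimal policies. Taking $m$ as large as possible gives Theorem 3.1. Taking it as small as possible gives the next result.

**Corollary 1.** Suppose that $p\ge1$, $A\ge2$ and (1) holds. For every $D\ge0$,

$$c\min\{D,M^{-1/2}\}\le\mathfrak R(D)\le\frac C\xi\left(p^2D+\frac{\ell}{\sqrt{Mn}}\right).$$

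In particular, no bound of the form $\mathcal O(D^*/\sqrt M)$ plus a term vanishing as $T\to\infty$ can hold when $M$ counts episodes.

## 4 Conclusion and future directions

For constrained tasks with a common optimal policy, experience from $T\le e^M$ tasks is worth a factor of $\log^3T$ in episodes, apart from removing the dependence on the model size. Without constraints, it is worth a factor of about $T$.

Several questions remain. Algorithm 1 enumerates a policy grid and is not computationally efficient. Its guarantee concerns the returned policies, so its exploratory episodes need not be safe. For fixed $p$ and $\xi$, our bounds differ by at most a factor $\mathcal O(n)$ when $e^{-n/20}M^{-1/2}<D<(Mn)^{-1/2}$. We also leave open the optimal dependence on $\xi$, and on the model size when $D\gg M^{-1/2}$.

# Appendix

Appendix A reviews related work. Appendix B proves the lower bounds, Appendix C constructs the two estimators, and Appendix D proves the upper bounds.

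## A Related work

**Meta-safe RL.** Khattar et al. (2023) is the closest work. Xu and Zhu (2025) study adaptation that remains safe at every update. Ni and Kamgarpour (2026) characterize test-time sample complexity given simulator access to training tasks and a common strictly feasible policy. In our setting every task has the same finite sampling budget, and that restriction causes the logarithmic rate. Slutzky et al. (2026) also ask why safety generalizes poorly across tasks. Efroni et al. (2020) use violation measures that exclude cancellation across episodes. We know of no earlier minimax characterization of Meta-SRL in $M$ and $T$.

**Online meta-learning.** Khodak et al. (2019) and Denevi et al. (2019) treat convex tasks. Khodak et al. (2023) treat bandit tasks, using a gap assumption to pass from estimated to true optima. Our weight update is Prod (Cesa-Bianchi et al., 2007) with sleeping experts (Freund et al., 1997).

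**Estimation of nonsmooth functionals.** Moment matching is a classical lower-bound method (Lepski et al., 1999; Juditsky and Nemirovski, 2002; Cai and Low, 2011). Vinayak et al. (2019) obtain Wasserstein rates $1/M$ and $1/\sqrt{M\log T}$ for populations of Bernoulli means. The closest statistical antecedent is Carpentier et al. (2021), who use Chebyshev polynomials to obtain $\log^{-3/2}$ rates for the minimum of many Gaussian means. Our lower bounds use the same endpoint mechanism.

The function in Appendix C.2 adapts a classical window (van der Maas, 1954), and the Poisson product estimator is standard (Beskos et al., 2006). Using them as Lagrange multipliers is what lets us attain the endpoint rate over a whole policy class, with unknown noise and changing dynamics.

## B Proofs of the lower bounds

In each construction, we give the learner $M$ independent observations of every action in every task. It can simulate any interaction from these data. Given the task, all rewards and costs are independent. We draw tasks from a prior, so a lower bound on the expected error holds for some fixed sequence.

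### B.1 Indistinguishable cost distributions

Put

$$k=\min\{M,\lceil\log_2(100pT)\rceil\},\qquad L=\tfrac18\sqrt{k/M}.$$

In Theorems 3.2 and 3.3, we have $n\le k\le Cn$.

**Lemma 4.** Let $0<s\le2k$, $\alpha=e^{-s}/2$ and

$$\delta=L\Big(\frac s{2k}\Big)^2=\frac{s^2}{32\sqrt M\,k^{3/2}}.$$

There are distributions $\mu_0$ on $[-L,0]$ and $\mu_1$ on $[-L,0]\cup\{\delta\}$, with $\mu_0\{0\}\ge1/2$ and $\mu_1\{\delta\}=\alpha$, that have the following property. Draw $\theta\sim\mu_j$ and then $M$ independent Bernoulli$(1/2+\theta)$ variables. The laws of these variables for $j=0$ and $j=1$ are within total variation distance $1/(100pT)$.

*Proof.* Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Let $u_0,\dots,u_k$ be the points of $[-L,0]$ at which $\mathsf T_k(1+2u/L)$ alternately equals $\pm1$. Lagrange interpolation gives weights $w_j$ such that $Q(\delta)=\sum_jw_jQ(u_j)$ whenever $\deg Q\le k$. Since $\delta$ lies to the right of all nodes, the weights alternate in sign. Hence

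$$\sum_j|w_j|=\mathsf T_k(1+2\delta/L)\le e^{2k\sqrt{\delta/L}}=e^s.$$

Give $\mu_0$ mass $\alpha[w_j]_+$ at $u_j$. Give $\mu_1$ mass $\alpha[-w_j]_+$ at $u_j$ and mass $\alpha$ at $\delta$. The two total masses are equal and at most $1/2$. Put the remaining mass of each at zero. The first $k$ moments then agree.

Encode the observations as signs $z_1,\dots,z_M$. Given $\theta$, their density relative to uniform signs is $\prod_j(1+2\theta z_j)$. By Parseval's identity and $|\theta|\le L$, the squared $L^2$ distance between the two mixture densities is at most

$$4\sum_{j=k+1}^M\binom Mj(2L)^{2j}\le4\sum_{j>k}(e/16)^j\le\tfrac43\,4^{-k}.$$

The total variation distance is therefore at most $2^{-k}$, and it is zero if $k=M$. ∎

### B.2 Proof of Theorem 3.2

The actions are $0,1,2$, and all thresholds equal $1/2$. Action $0$ has zero reward and zero costs, so Assumption 1 holds.

Draw $g\in\{1,2\}$ uniformly, once for the whole sequence, and let $g'=3-g$. Action $g$ has Bernoulli reward with mean $1/2+1/(32\sqrt{MT})$, and action $g'$ has Bernoulli reward with mean $1/2$. By Pinsker's inequality, the laws of all reward observations under the two values of $g$ are within total variation $1/16$.

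For $a\in\{1,2\}$, cost $i$ is Bernoulli$(1/2+\theta_{i,a})$. The parameters are drawn independently for each task, always with $\theta_{i,g}\le0$. Action $g$ is then the unique optimal policy in every task.

Call a task *sensitive* if $(\theta_{i,g},\theta_{i,g'})=(0,\delta)$ for some $i$. On such a task, $\Delta_t(\pi)\ge\pi(0)/2$ and $v_t(\pi)\ge\delta\pi(g')-\pi(0)/2$. Since $\delta\le1/8$,

$$[\Delta_t(\pi)]_++v_t(\pi)\ge\max\{\pi(0)/2,\ \delta\pi(g')\}\ge\tfrac\delta2\,(1-\pi(g)).\tag{3}$$

If two laws of the data are within total variation $1/4$, then $\hat\pi_t(1)+\hat\pi_t(2)\le1$ implies

$$\mathbb E_1[1-\hat\pi_t(1)]+\mathbb E_2[1-\hat\pi_t(2)]\ge3/4.\tag{4}$$

**Case $p<100$.** Use Lemma 4 with $s=1$. Draw $(\theta_{1,g},\theta_{1,g'})\sim\mu_0\otimes\mu_1$ and set all other parameters to zero. Task $t$ is sensitive with probability at least $1/(4e)$, independently of earlier tasks. Condition on this event.

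Between $g=1$ and $g=2$, the costs of earlier tasks contribute at most $1/50$ to the total variation distance. The costs of task $t$ contribute at most $2\delta\sqrt M\le1/16$, by Pinsker's inequality. Including the rewards, the total is below $1/4$. By (3) and (4), the expected error on task $t$ is at least $c\delta$.

**Case $p\ge100$.** Let $q=\lfloor p/2\rfloor$ and $s=\log(q/6)$. Then $s\le n\le k$ and $\alpha=3/q$. Assign a separate group of $q$ constraints to each of actions $1$ and $2$. On its own group, action $g$ has i.i.d. parameters from $\mu_0$, and action $g'$ has i.i.d. parameters from $\mu_1$. All other parameters are zero.

Each task is sensitive with probability at least $1-e^{-3}$. Without conditioning, the two laws of all data are within total variation $1/100+1/16$. By (3) and (4), the expected error on each task is at least $\frac\delta4(3/4-2e^{-3})$.

In both cases $\delta\ge c\ell^2/(\sqrt M\,n^{3/2})$. ∎

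The instance embeds in any larger model: extra actions copy action $0$, and later steps have no rewards or costs. This proves the lower bound in Theorem 3.1.

### B.3 Proof of Theorem 3.3 and of the lower bound in Corollary 1

Use two actions and thresholds $1/4$. Action $0$ has zero reward and zero costs. Action $1$ has reward one and costs Bernoulli$(1/2+\theta_i)$, where $|\theta_i|\le1/8$. The optimal probability of action $1$ is

$$a(\theta)=\frac1{2+4\max_i\theta_i}.$$

Below $a(\theta)$ the gap grows with slope one, and above it the violation grows with slope at least $3/8$. Thus

$$|\pi(1)-a(\theta)|\le3\big([\Delta_t(\pi)]_++v_t(\pi)\big).\tag{5}$$

For any estimator $\hat a$ and two laws at total variation distance $\tau$, the triangle inequality gives

$$\mathbb E_0|\hat a-a_0|+\mathbb E_1|\hat a-a_1|\ge(1-\tau)|a_0-a_1|.\tag{6}$$

For Theorem 3.3, use Lemma 4 with $s=1$. Under hypothesis $0$, draw each task's parameters i.i.d. from $\mu_0$, conditioned on $\max_i\theta_i=0$. Under hypothesis $1$, use $\mu_1$, conditioned on $\max_i\theta_i=\delta$. Each hypothesis has a common optimal policy, and the two policies differ by at least $\delta/2$.

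Each conditioning event fails with probability at most $e^{-p/6}\le1/(100T)$. The two laws of all data are therefore within total variation $3/100$. Now (5) and (6) give error at least $c\delta$.

For Corollary 1, give all but one constraint zero cost. In each task, independently draw $\theta_1=\pm u$ with equal probabilities, where $u=\min\{D,M^{-1/2}\}/8$. For the uniform policy $\phi$, we have $D_t^2(\phi)\le16u^2\le D^2$. The two possible optima differ by at least $2u$. Earlier tasks are independent of the current sign, and the two laws of the current data are within total variation $1/2$. Again, (5) and (6) give error at least $cu$. ∎

## C Construction of the estimators

Here and in Appendix D.1, $n=\log T$. By (1), each fixed polynomial in $S,A,H,p,\iota,n$ that appears below is at most $T^{1/100}$ once $C_0$ is large enough.

### C.1 Proof of Lemma 2

**Case $A^H\le T^{1/40}$.** Play uniformly random actions for $\lfloor M/4\rfloor$ episodes and use trajectory importance sampling. Each summand is unbiased and lies in $[0,A^H]$. By Hoeffding's inequality and a union bound, all errors are at most $CA^H\sqrt{\iota/M}\le\varepsilon$, except with probability $\zeta A^{-H}$. The second claim follows because errors never exceed $A^H$ and $\zeta\le b$.

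**Case $A^H>T^{1/40}$.** Now $n\le40H\log A$, and so $\iota\le\operatorname{poly}(S,A,H)\log M$. Let $\mu_h^\pi$ denote the state-action distribution of $\pi$ at step $h$. We use the following result.

> **Theorem** (Jin et al., 2020, Theorem 3.3). For $\rho,\zeta'\in(0,1)$, there is an algorithm using $\mathcal O(S^3AH^5\rho^{-1}\log^3(SAH/(\rho\zeta')))$ episodes that returns a mixture policy. With probability at least $1-\zeta'$, its state-action distributions $\mu_h$ satisfy $\mu_h^\pi(s,a)\le2SAH\,\mu_h(s,a)$ for all $\pi$ and $a$, whenever some policy reaches $s$ at step $h$ with probability at least $\rho$.

With $M/8$ episodes and $\zeta'=\zeta/2$, this gives

$$\mu_h^\pi(s,a)\le2SAH\,\mu_h(s,a)+\rho\quad\text{for all }\pi,h,s,a,\tag{7}$$

where $\rho=\operatorname{poly}(S,A,H,\iota)/M$.

For each $h$, play the mixture for $N=\lfloor M/(8H)\rfloor$ fresh episodes. Use this batch only to estimate the transitions, rewards and costs at step $h$ by empirical averages. Fill unvisited pairs with fixed valid entries. Let $X_i(\pi)$ be the value of $x_{t,i}(\pi)$ in this empirical model. Its error is always at most $H$.

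Assume (7). By Chernoff's and Hoeffding's inequalities, with probability at least $1-\zeta/2$, every transition row has $\ell_1$ error at most $C\min\{1,\sqrt{\iota/(N\mu_h(s,a))}\}$. The same bound holds for the mean rewards and costs. The simulation lemma then bounds all errors by

$$CH\cdot SAH\big(\rho+2SAH\sqrt{\iota/N}\big)\le\varepsilon .$$

For the bias, condition on the step-$h$ state-action pairs in batch $h$, for every $h$. Estimates at visited pairs are then unbiased, and different steps are independent. Each monomial in a policy's value contains at most one estimated entry from each step. Hence the conditional mean of $X_i(\pi)$ is its value in a model that agrees with the truth at all visited pairs.

It follows that the bias is at most

$$H\sum_{h,s,a}\mu_h^\pi(s,a)\,(1-\mu_h(s,a))^N\le H\cdot SAH\,(\rho+2SAH/N).$$

The failure events add at most $2H\zeta$ to the second expression in the lemma. The total is $\operatorname{poly}(S,A,H,\log M)/M$. This is at most $b$, by (1) and $n\le40H\log A$. ∎

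### C.2 Proof of Lemma 3

**The multiplier.** Let $r=m/\omega$, so that $\sigma/r=2\ell^2/m^2\le1/4$. Define

$$F(u)=\frac{\sigma r}{p}\cdot\frac{\cosh(\omega\sqrt z)-1}{z},\qquad z=u(r-u).$$

The second factor is a power series in $z$. Thus $F$ is entire, and it has exponential type $\omega$.

For $z<0$, the second factor equals $(1-\cos(\omega\sqrt{|z|}))/|z|$. For $0\le z\le r^2/4$, it is increasing and at most $\frac{\omega^2}2\cosh(m/2)$. On the real line, therefore,

$$0\le F\le m^2e^{m/2}\le Ce^m,\qquad F(u)\le\frac{2\sigma r}{p\,|u(r-u)|}\quad(u\notin[0,r]).\tag{8}$$

For $u\in[\sigma,r/2]$, we have $z\ge\sigma r/2$, and $\omega\sqrt{\sigma r/2}=\ell$. Hence $F(u)\ge\frac2p(\cosh\ell-1)\ge1$.

Set

$$\lambda(u)=\sum_{j=0}^JF(u-jr/4),\qquad J=\lceil88\varepsilon/r\rceil .$$

The shifted copies of $[\sigma,r/2]$ cover $[\sigma,22\varepsilon]$, so $\lambda\ge1$ there. For any $u$, at most 13 summands have their argument in $[-r,2r]$, and by (8) the others sum to at most $C$. Thus $\lambda\le Ce^m$. For $u<0$,

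$$|u|\lambda(u)\le\frac{2\sigma r|u|}{p}\left(\frac1{|u|r}+\sum_{j\ge1}\frac1{(|u|+jr/4)^2}\right)\le\frac{10\sigma}p .$$

**Fourier representation.** By (8), $F$ is square integrable and $\int F\le Cre^m$. The Paley–Wiener theorem says that a square-integrable entire function of exponential type $\omega$ has its Fourier transform supported in $[-\omega,\omega]$. Consequently,

$$\lambda(u)=\int_{-\omega}^{\omega}f(y)e^{\mathrm iyu}\,dy,\qquad \int|f|\le C(J+1)\,\omega r\,e^m\le CnT^{0.1}.\tag{9}$$

The last step uses $\omega\varepsilon\le\sqrt n\,T^{1/20}$ and $e^m\le T^{1/20}$.

**The estimator.** Draw $N\sim\operatorname{Poisson}(M/8)$ independently of an i.i.d. sequence $Y_1,Y_2,\ldots\in[-1,1]$ with mean $x$. Let

$$Z(y)=\prod_{j=1}^N\Big(1+\frac{8\mathrm iyY_j}{M}\Big).$$

The Poisson generating function gives $\mathbb EZ(y)=e^{\mathrm iyx}$. For $|y|\le\omega$,

$$|Z(y)|\le\exp(32\omega^2N/M^2)\le\exp(0.08\,nN/M).$$

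Thus $|Z(y)|\le T^{0.04}$ when $N\le M/2$. Since $n\le M$, we also have

$$\mathbb E\big[|Z(y)|\mathbf 1\{N>M/2\}\big]\le e^{-M/2}\,\mathbb Ee^{1.08N}\le e^{-M/4}\le T^{-1/4}.$$

Define

$$\hat\lambda=\mathbf 1\{N\le M/2\}\operatorname{Re}\int_{-\omega}^\omega f(y)\,e^{-4\mathrm iy\sigma}Z(y)\,dy .$$

This uses at most $M/2$ observations. Both claimed bounds follow from (9). ∎

## D Proofs of the upper bounds

### D.1 Proof of Theorem 3.4

**An exact penalty.** Let $\mathcal L_t=\Delta_t+\Lambda v_t$, which is convex under mixing. Mixing $\pi$ with the policy from Assumption 1, with weight $v_t(\pi)/(v_t(\pi)+\xi)$ on the latter, gives a feasible policy. Hence $\Delta_t\ge-v_t/\xi$, and

$$\mathcal L_t\ge\Lambda v_t/2,\qquad [\Delta_t]_++v_t\le\mathcal L_t\le2\Lambda.\tag{10}$$

Write $D_t=D_t(\phi)$, and let $\phi'\in\Pi$ be the rounding of $\phi$. By the chain rule, $D_t^2$ is the KL divergence between the trajectory laws of $\pi_t^*$ and $\phi$. Pinsker's inequality gives

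$$\Delta_t(\phi')\le D_t+\zeta,\qquad v_t(\phi')\le D_t+\zeta.\tag{11}$$

**Active policies.** Let $\Omega_t$ be the event that all estimates in step 1 have error at most $\varepsilon$. It has probability at least $1-\zeta$, given the past. On $\Omega_t$, every score is within $2\Lambda\varepsilon$ of $J_{t,0}(\pi_t^*)-\mathcal L_t$. Some policy in $\Pi$ has $\mathcal L_t\le2\Lambda\zeta\le2\Lambda\varepsilon$. It follows that:

- every active policy, and also $\hat\pi_t$, has $\mathcal L_t\le11\Lambda\varepsilon$, $v_t\le22\varepsilon$ and $|\Delta_t|\le11\Lambda\varepsilon$;
- every inactive policy has $\mathcal L_t\ge\Lambda\varepsilon$.

Let $\mathbb E'$ denote expectation given the past and step 1, and work on $\Omega_t$. The projection interval in step 3 contains $[x_{t,i}(\pi)-\varepsilon,\ x_{t,i}(\pi)+\varepsilon]$. Projection therefore moves an estimate only when its error exceeds $\varepsilon$, and by no more than that error. Lemma 2 gives

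$$|\hat x_i-x_{t,i}|\le3\varepsilon,\qquad|\mathbb E'\hat x_i-x_{t,i}|\le b.\tag{12}$$

For $i\in[p]$, the definition of $\tilde x_i$ gives

$$\tilde x_i(\pi)\ge\hat x_i(\pi),\qquad \mathbb E'\tilde x_i(\pi)\le v_t(\pi)+b.\tag{13}$$

For active $\pi$ and $i\in I_t$, both $\hat x_i(\hat\pi_t)$ and $\tilde x_i(\pi)$ lie in $[-4\varepsilon,25\varepsilon]$. By Lemma 3, the clipping in step 5 has no effect on $\Omega_t$. Also, the multipliers are conditionally independent of the estimates from step 3.

**The average gain of $\phi'$ is small.** Average $G_t$ over the mixture weights of $\hat\pi_t$. On $\Omega_t$, the reward terms cancel. By (13), the coefficient of each $\hat\lambda_i$ lies in $[-C\Lambda\varepsilon,0]$. Since $\lambda\ge0$, we have $\mathbb E'\hat\lambda_i\ge-\beta$.

Writing $\Sigma_t=\sum_\pi W_t(\pi)$, we obtain

$$\mathbb E[\Sigma_{t+1}\mid\text{past}]\le(1+\eta\kappa)\Sigma_t,\qquad \kappa=C\Lambda p\beta\varepsilon+\zeta B.$$

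Jensen's inequality gives $\mathbb E\log\Sigma_{T+1}\le\eta T\kappa$. Since $\eta B\le1/2$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\log\Sigma_{T+1}\ge\log W_{T+1}(\phi')\ge-\iota+\eta\sum_tG_t(\phi')-\eta^2TB^2 .$$

Combining these inequalities,

$$\frac1T\sum_t\mathbb EG_t(\phi')\le\kappa+2B\sqrt{\iota/T}\le\frac{C\Lambda pn\sqrt\iota}{T^{0.1}\sqrt M}\le\Lambda b.\tag{14}$$

**The gain of $\phi'$ controls the learner's error.** We claim that, on $\Omega_t$,

$$\mathcal L_t(\hat\pi_t)\le\mathbb E'G_t(\phi')+C\Lambda\big(\sigma+pe^mD_t^2/\sigma\big).\tag{15}$$

If $\phi'$ is inactive, then $G_t(\phi')=0$ and

$$\mathcal L_t(\hat\pi_t)\le11\mathcal L_t(\phi')\le22\Lambda(D_t+\zeta).$$

The claim follows from $D_t\le\sigma+D_t^2/\sigma$.

Suppose that $\phi'$ is active, and put $u_i=x_{t,i}(\hat\pi_t)-4\sigma$. By (11)–(13) and $\zeta\le b\le\sigma$,

$$\mathbb E'\big[\hat x_i(\hat\pi_t)-\tilde x_i(\phi')\big]\ge u_i+\sigma-D_t\ge u_i-D_t^2/\sigma .$$

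Conditional independence and Lemma 3 now give

$$\mathbb E'G_t(\phi')\ge\Delta_t(\hat\pi_t)-D_t-3\sigma-\kappa+\Lambda\sum_{i\in I_t}u_i\lambda(u_i)-C\Lambda pe^mD_t^2/\sigma .$$

Each term $u_i\lambda(u_i)$ is at least $-10\sigma/p$. If $v_t(\hat\pi_t)\ge5\sigma$, the most violated constraint belongs to $I_t$ and has $u_i\in[\sigma,22\varepsilon]$. Its term is then at least $v_t(\hat\pi_t)-4\sigma$. Whether or not this case occurs,

$$\sum_{i\in I_t}u_i\lambda(u_i)\ge v_t(\hat\pi_t)-15\sigma .$$

Since $\kappa\le\Lambda b\le\Lambda\sigma$, this proves (15).

The complement of $\Omega_t$ contributes at most $\zeta(2\Lambda+B)\le C\Lambda\sigma$ to $\mathbb E[\mathcal L_t(\hat\pi_t)-G_t(\phi')]$. Averaging (15) over $t$ and applying (10) and (14) completes the proof. ∎

### D.2 Upper bounds in Theorem 3.1 and Corollary 1

First suppose that $T\le e^M$, and let $\phi$ attain $D^*$.

For Theorem 3.1, take $m=n/20$ and $\omega=\sqrt{Mn}/20$. Then $\sigma=800\,\ell^2/(\sqrt M\,n^{3/2})$. The condition on $D$ and (1) give

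$$pe^mD^2\le pe^{-n/20}/M\le\sigma^2 .$$

Theorem 3.4 therefore bounds the error by $C\sigma/\xi$.

For Corollary 1, take $m=3\ell$, so that $pe^m=64p^4$. Choose $\omega$ so that

$$\sigma=\max\Big\{p^2D,\ \frac{40\ell}{3\sqrt{Mn}}\Big\}.$$

This choice satisfies (2), and Theorem 3.4 again gives $C\sigma/\xi$.

If $T>e^M$, split the sequence into blocks with lengths in $[e^M/3,e^M]$ and restart on each block. The logarithm of each length lies in $[n/2,n]$, so only absolute constants change. The bound in Theorem 3.4 is affine in the $D_t^2(\phi)$, so it can be averaged over blocks using the same $\phi$. ∎

### D.3 Proof of Lemma 1

Run Algorithm 1 without multipliers or restarts, using the importance-sampling estimator from Appendix C.1. Set $\Lambda=2$, $\varepsilon=CA^H\sqrt{\iota/M}$, $b=\zeta$ and $B=C\varepsilon$.

On $\Omega_t$, the rounding $\phi'$ of the common optimal policy is active, and $\mathbb E'G_t(\phi')\ge\Delta_t(\hat\pi_t)-3\zeta$. If $T\ge4\iota$, the first inequality in (14) holds with $\kappa=\zeta B$, and gives $\bar R_0\le C\varepsilon\sqrt{\iota/T}$. If $T<4\iota$, keep the weights fixed. Step 1 alone then gives $\bar R_0\le C\varepsilon$, which is within the same bound. ∎
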